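\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LD}{\mathscr{L}_1(\mathcal{D})}

\title{A short convergence proof for the rational\\ empirical interpolation method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the convergence rate of A.~Li and Y.~Li for the rational empirical interpolation method on an interval $[\eta,1]$ with $\eta>0$. For target functions of finite variation norm, their error bound is $O(\exp(-\beta\sqrt n))$ up to Lebesgue constants. One explicit product gives the stronger rate $(1-\eta)^n$ up to a single Lebesgue constant, for any distinct negative poles and any distinct interpolation points in the interval. In addition, we give a direct proof of their entropy-based estimate, with the prefactor $2(n!)^{1/n}$. The prefactor of order $\sqrt n$ printed in their paper is proved for $n\geq n_0(\eta)$, and is shown not to hold uniformly in $\eta$.
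\end{abstract}

\noindent\textbf{Key words.} rational approximation, empirical interpolation method, greedy algorithm, Lebesgue constant, entropy numbers

\smallskip
\noindent\textbf{MSC codes.} 41A20, 41A25, 41A46, 65D15

\section{Introduction}
Many solvers for fractional diffusion start by approximating a function such as $x^{-s}$ on a spectral interval by a partial fraction
\begin{equation}\label{partialfraction}
\sum_{i=1}^n\frac{c_i}{x+b_i},\qquad b_i>0,
\end{equation}
which turns one nonlocal problem into $n$ shifted local ones (cf.~\cite{Hofreither}). Rational approximants can be computed by, e.g., the AAA algorithm in \cite{AAA} or the orthogonal greedy algorithm in \cite{LZZ}. In \cite{LiLi}, A.~Li and Y.~Li proposed the rEIM, which applies the Empirical Interpolation Method (EIM) of \cite{BMNP} to the dictionary $\D$ of functions $(\eta+b)/(x+b)$ on $I=[\eta,1]$. It produces an interpolant $\Pi_nf$ of the form \eqref{partialfraction} whose poles do not depend on $f$.

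The main convergence result of \cite{LiLi}, announced in its introduction and proved as Corollary~2.4, is
\begin{equation}\label{LLrate}
\|f-\Pi_{n-1}f\|_{L^\infty(I)}\lesssim\Gamma_n\|f\|_{\LD}\exp(-\beta n^{\frac12}),\qquad
\Gamma_n:=(1+L_{n-1})\Big(\prod_{k=1}^{n-1}(1+L_k)\Big)^{\frac1n}.
\end{equation}
Here $L_k$ is the Lebesgue constant of $\Pi_k$, $\|\bullet\|_{\LD}$ is the variation norm, and the greedy search runs over the whole dictionary. The proof has two parts. The first, \cite[Theorem~2.3]{LiLi}, is a comparison with entropy numbers,
\begin{equation}\label{LLentropy}
\|f-\Pi_{n-1}f\|_{L^\infty(I)}\leq A_n\Gamma_n\|f\|_{\LD}\,\varepsilon_n(B_1(\D)),
\end{equation}
with an explicit prefactor $A_n$. It is quoted from \cite{Li} and rests on a volume lemma of \cite{LiSiegel} and a bound for the Banach--Mazur distance. The second part estimates $\varepsilon_n(B_1(\D))$ through analytic continuation, Kolmogorov widths, and a sub-exponential version of Carl's inequality.

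In this paper, we show that \eqref{LLrate} needs neither part, nor the greedy selection. Let $g_1,\ldots,g_n\in\D$ be distinct and let $g\in\D$. If $h_i$ is the quotient $g_i/g$ scaled to have maximum one, then $\eta\leq h_i\leq1$, and $g\prod_i(1-h_i)$ differs from $g$ by a linear combination of $g_1,\ldots,g_n$. It follows that
\begin{equation*}
\|f-\Pi_nf\|_{L^\infty(I)}\leq(1+L_n)(1-\eta)^n\|f\|_{\LD},
\end{equation*}
which implies \eqref{LLrate} for every $\beta>0$, see Theorem~\ref{thm:rate} and Corollary~\ref{cor:rate}.

We also prove \eqref{LLentropy} directly, with $A_n=2(n!)^{1/n}$. This is no larger than the value $\sqrt n\,(n!S_n)^{1/n}$ supplied by \cite[Theorem~3.2]{Li}, where $S_n$ is the volume of the Euclidean unit ball in $\mathbb{R}^n$. The statement in \cite{LiLi} instead has $A_n=n(nS_n)^{1/n}\sim\sqrt{2\pi{\rm e}n}$, apparently through a slip in transcription. We prove that version only for $n\geq n_0(\eta)$, or for all $n$ with an extra constant depending on $\eta$. Some such restriction is necessary by Proposition~\ref{prop:prefactor}.

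The product above is a form of the classical error formula for the skeleton approximation of $1/(x+b)$, see \cite{Oseledets,DKZ}. The closest use known to us is \cite[Theorem~3.4]{MasseiRobol}, where the zeros are optimized and rates are then obtained from Zolotarev poles. Our observation is that every factor can be made a contraction wherever the poles lie on the negative axis. Our proof of \eqref{LLentropy} keeps the volume comparison of \cite{LiSiegel,Li}, but replaces the Banach--Mazur distance by a triangular system of functionals, a familiar device in the theory of $s$-numbers (cf.~\cite[11.12.3 and 12.3.2]{Pietsch}). Recently, Gilles \cite{Gilles} used determinant bounds to obtain geometric rates for Gaussian elimination on general analytic kernels. Those rates require nearly complete pivoting and concern the best of the first $n$ iterates. In \cite{SEIM}, the EIM itself is modified so that convergence does not depend on Lebesgue constants.

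Below, $\|\bullet\|$ is the norm of $L^\infty(I)$. As in \cite{LiLi}, the constant hidden in $\lesssim$ is independent of $f$ and $n$ but may depend on $\eta$. Section~\ref{sec:rEIM} recalls the rEIM and contains the complete proofs of \eqref{LLrate} and \eqref{LLentropy}. Section~\ref{sec:further}, which those proofs do not use, removes the Lebesgue constant on the set of candidate points and examines the size of $A_n$.

\section{The Rational Empirical Interpolation Method}\label{sec:rEIM}
Let $I=[\eta,1]$ with $0<\eta<1$. Any compact interval in $(0,\infty)$ reduces to this case by scaling. We work with the dictionary
\begin{equation*}
\D=\{g(\bullet,b): b\in[0,\infty]\}\subset C(I),\qquad g(x,b)=\frac{\eta+b}{x+b},\qquad g(x,\infty)=1.
\end{equation*}
This is the closure of the dictionary in \cite{LiLi}, where $0<b<\infty$. The two extra elements make $\D$ compact and change none of the quantities in \eqref{LLrate} and \eqref{LLentropy}. Each $g\in\D$ satisfies $0<g\leq1$, and $1/g$ is a polynomial of degree at most one.

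Distinct $g_1,\ldots,g_m\in\D$ are linearly independent, since their poles differ. Hence
\begin{equation}\label{Vm}
V_m:={\rm Span}\{g_1,\ldots,g_m\}=\{p\,g_1\cdots g_m: p\text{ is a polynomial},\ \deg p\leq m-1\},
\end{equation}
because the right side has dimension $m$ and contains each $g_i$. A nonzero element of $V_m$ thus has at most $m-1$ zeros in $I$. For distinct $x_1,\ldots,x_m\in I$, each $f\in C(I)$ therefore has a unique interpolant $\Pi_mf\in V_m$ at these points. We set $V_0=\{0\}$ and $\Pi_0=0$. Algorithm~\ref{alg:rEIM} chooses the $g_i$ and $x_i$ greedily.

\begin{algorithm}[ht]
\caption{The rEIM of \cite{LiLi}}\label{alg:rEIM}
\begin{algorithmic}
\STATE \textbf{Input:} $n\geq1$ and sets $\B\subset[0,\infty]$, $\Sigma\subset I$, each with at least $n$ elements.
\FOR{$m=1:n$}
\STATE let $g_m$ maximize $\|g-\Pi_{m-1}g\|$ over $g=g(\bullet,b)$, $b\in\B$;
\STATE let $x_m$ maximize $|r_m|$ over $\Sigma$, where $r_m=g_m-\Pi_{m-1}g_m$;
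\ENDFOR
\STATE \textbf{Output:} the interpolation operator $\Pi_n$.
\end{algorithmic}
\end{algorithm}

As in \cite{LiLi}, the maxima are assumed to be attained, which is automatic for closed $\B$ and $\Sigma$. The selected functions and points are distinct, since a repeated choice has residual zero and a new one does not.

\subsection{Convergence Rate of the rEIM}
Let $B_1(\D)$ be the closed convex hull of $\D\cup(-\D)$ in $C(I)$. The space $\LD$ consists of the functions with finite variation norm $\|f\|_{\LD}=\inf\{c>0: f\in cB_1(\D)\}$. Put
\begin{equation*}
L_m=\sup_{0\neq v\in{\rm Span}\,\D}\frac{\|\Pi_mv\|}{\|v\|},\qquad\sigma_m=\max_{g\in\D}\|g-\Pi_mg\|.
\end{equation*}
Since $\Pi_m$ is linear and continuous and fixes $V_m$, we have
\begin{align}
\|f-\Pi_mf\|&\leq\sigma_m\|f\|_{\LD},&&f\in\LD,\label{convexity}\\
\|g-\Pi_mg\|&\leq(1+L_m)\|g-v\|,&&g\in\D,\ v\in V_m.\label{Lebesgue}
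\end{align}

\begin{theorem}\label{thm:rate}
For any distinct $g_1,\ldots,g_n\in\D$, any distinct $x_1,\ldots,x_n\in I$, and any $f\in\LD$,
\begin{equation*}
\|f-\Pi_nf\|\leq(1+L_n)(1-\eta)^n\|f\|_{\LD}.
\end{equation*}
\end{theorem}
\begin{proof}
Fix $g=g(\bullet,b)\in\D$ and let $h_i=c_ig_i/g$ with constants $c_i>0$. For $x\leq y$ in $I$, the ratio $g(y)/g(x)=(x+b)/(y+b)$ lies in $[\eta,1]$, and so does $g_i(y)/g_i(x)$. Dividing one by the other gives
\begin{equation}\label{ratio}
\eta\leq h_i(y)/h_i(x)\leq1/\eta\qquad\text{for all }x,y\in I.
\end{equation}
Define $v$ by
\begin{equation}\label{product}
g-v=g\prod_{i=1}^n(1-h_i).
\end{equation}
Expanding the product writes $v$ as a linear combination of the functions
\begin{equation*}
g\prod_{i\in J}\frac{g_i}{g}=\bigg(\frac{1}{g^{|J|-1}}\prod_{i\notin J}\frac1{g_i}\bigg)g_1\cdots g_n,\qquad\emptyset\neq J\subset\{1,\ldots,n\}.
\end{equation*}
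The factor in parentheses is a polynomial of degree at most $n-1$, so $v\in V_n$ by \eqref{Vm}. Now choose $c_i$ so that $\max_Ih_i=1$. Then $\eta\leq h_i\leq1$ by \eqref{ratio}, and \eqref{product} gives $\|g-v\|\leq(1-\eta)^n$. The theorem follows from \eqref{Lebesgue} and \eqref{convexity}.
\end{proof}

Since $1+L_{n-1}\leq\Gamma_n$, $(1-\eta)^{n-1}\leq{\rm e}^{1-\eta n}$ and $\beta\sqrt n\leq\eta n+\beta^2/(4\eta)$, we obtain \eqref{LLrate} at once.

\begin{corollary}\label{cor:rate}
For every $\beta>0$ and $f\in\LD$, the rEIM with any $\B$ and $\Sigma$ satisfies
\begin{equation*}
\|f-\Pi_{n-1}f\|\leq{\rm e}^{1+\beta^2/(4\eta)}\,\Gamma_n\|f\|_{\LD}\exp(-\beta n^{\frac12}).
\end{equation*}
\end{corollary}

\begin{remark}
The same construction covers the rational orthogonal greedy algorithm in \cite[Corollary~2.5]{LiLi}. It selects $g_m\in\D$ maximizing $|\langle g,f-f_{m-1}\rangle_{L^2(I)}|$ and lets $f_m$ be the $L^2(I)$ projection of $f\in\LD$ onto ${\rm Span}\{g_1,\ldots,g_m\}$. If an element is selected twice, the residual is orthogonal to $\D$ and hence zero. Otherwise \eqref{product} and convexity give $\|f-f_n\|_{L^2(I)}\leq\inf_{v\in V_n}\|f-v\|\leq(1-\eta)^n\|f\|_{\LD}$.
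\end{remark}

\subsection{Entropy-Based Estimate of the rEIM}
Let $\varepsilon_n=\varepsilon_n(B_1(\D))$ be the infimum of all $\varepsilon>0$ such that $2^n$ balls of radius $\varepsilon$ in $L^\infty(I)$ cover $B_1(\D)$. The next proof makes no use of the rational form of $\D$.

\begin{theorem}\label{thm:entropy}
For $f\in\LD$, the rEIM with $\B\supset(0,\infty)$ and any $\Sigma$ satisfies
\begin{equation*}
\|f-\Pi_{n-1}f\|\leq2(n!)^{\frac1n}\,\Gamma_n\|f\|_{\LD}\,\varepsilon_n.
\end{equation*}
\end{theorem}
\begin{proof}
For $1\leq m\leq n$, pick $y_m\in I$ with $|r_m(y_m)|=\|r_m\|=\sigma_{m-1}$, and define
\begin{equation*}
T=(\lambda_1,\ldots,\lambda_n):V_n\to\mathbb{R}^n,\qquad\lambda_m(v)=(v-\Pi_{m-1}v)(y_m).
\end{equation*}
We have $\lambda_m(g_j)=0$ for $j<m$ and $|\lambda_m(g_m)|=\sigma_{m-1}$. Thus $T$ maps $K={\rm conv}\{\pm g_1,\ldots,\pm g_n\}\subset B_1(\D)$ onto a cross-polytope of volume $2^n\sigma_0\cdots\sigma_{n-1}/n!$.

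For $\varepsilon>\varepsilon_n$, the set $K$ is a union of $2^n$ sets of diameter at most $2\varepsilon$. Since $|\lambda_m(v)|\leq(1+L_{m-1})\|v\|$, the image of each lies in a box with sides $2\varepsilon(1+L_{m-1})$, where $L_0=0$. Comparing volumes and letting $\varepsilon\downarrow\varepsilon_n$ gives
\begin{equation*}
\sigma_0\cdots\sigma_{n-1}\leq n!\,(2\varepsilon_n)^n\prod_{k=1}^{n-1}(1+L_k).
\end{equation*}
Finally, \eqref{Lebesgue} for $\Pi_{n-1}$ with $v=\Pi_mg$ shows that $\sigma_{n-1}\leq(1+L_{n-1})\sigma_m$ for $0\leq m<n$. Take the geometric mean over $m$ and apply \eqref{convexity}.
\end{proof}

The cube $[-1,1]^n$ lies in a Euclidean ball of radius $\sqrt n$, so $2\leq\sqrt n\,S_n^{1/n}$. Hence Theorem~\ref{thm:entropy} implies \eqref{LLentropy} with the prefactor $\sqrt n\,(n!S_n)^{1/n}$ of \cite{Li}. The same inequality gives $n(nS_n)^{1/n}\geq1$. For $n\geq n_0(\eta)$, the version printed in \cite{LiLi} is therefore contained in the following consequence of Theorem~\ref{thm:rate}.

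\begin{corollary}\label{cor:fixedeta}
For $f\in\LD$, the rEIM with any $\B$ and $\Sigma$ satisfies
\begin{equation*}
\|f-\Pi_{n-1}f\|\leq C(1+L_{n-1})\|f\|_{\LD}\,\varepsilon_n,
\end{equation*}
where $C$ depends only on $\eta$. There is $n_0(\eta)$ such that one can take $C=1$ for $n\geq n_0(\eta)$.
\end{corollary}
\begin{proof}
Fix an integer $k\geq1/\eta$. The set $B_1(\D)$ contains a ball of some radius $\rho>0$ in a $k$-dimensional subspace. Comparing volumes in that subspace gives $\rho^k\leq2^n(2\varepsilon_n)^k$, so $\varepsilon_n\geq2^{-\eta n}\rho/2$. As $1-\eta<2^{-\eta}$, we have $(1-\eta)^{n-1}/\varepsilon_n\to0$, and Theorem~\ref{thm:rate} applies.
\end{proof}

\section{Further Analysis}\label{sec:further}
In \eqref{product}, we may instead choose $c_i$ so that $h_i(x_i)=1$. Then $v$ interpolates $g=g(\bullet,b)$, and we recover the skeleton formula (cf.~\cite{Oseledets,MasseiRobol})
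\begin{equation}\label{skeleton}
g-\Pi_mg=g\prod_{i=1}^m(1-h_i),\qquad 1-h_i(x)=\frac{x-x_i}{b+x_i}\cdot\frac{b-b_i}{x+b_i}.
\end{equation}
Here $g_i=g(\bullet,b_i)$, and infinite parameters are understood as limits (with $h_i=1$ if $b=b_i$). By \eqref{ratio}, we have $\eta\leq h_i\leq1/\eta$.

\subsection{Removal of the Lebesgue Constant}
The greedy choice of points makes every step a contraction on $\Sigma$.

\begin{theorem}\label{thm:noLebesgue}
For $f\in\LD$, the rEIM with any $\B$ and $\Sigma$ satisfies
\begin{equation*}
\sup_{x\in\Sigma}|f(x)-(\Pi_nf)(x)|\leq(1-\eta)^n\|f\|_{\LD}.
\end{equation*}
\end{theorem}
\begin{proof}
By convexity it suffices to treat $g\in\D$. Put $e_m=g-\Pi_mg$, so that $e_m=e_{m-1}(1-h_m)$. The function $e_{m-1}h_m=\Pi_mg-\Pi_{m-1}g$ lies in $V_m$, and comparing values at $x_1,\ldots,x_m$ gives
\begin{equation*}
e_{m-1}h_m=e_{m-1}(x_m)\,r_m/r_m(x_m).
\end{equation*}
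By the choice of $x_m$, it follows that $|e_{m-1}|\max\{1,h_m\}\leq\sup_\Sigma|e_{m-1}|$ on $\Sigma$. Moreover, $\eta\leq h_m\leq1/\eta$ implies $|1-h_m|\leq(1-\eta)\max\{1,h_m\}$. Hence $\sup_\Sigma|e_m|\leq(1-\eta)\sup_\Sigma|e_{m-1}|$, and the claim follows from $|e_0|\leq1$.
\end{proof}

\subsection{Size of the Prefactor}
We now show that, among prefactors independent of $\eta$, the one in Theorem~\ref{thm:entropy} is optimal up to a logarithm. In particular, $A_n=n(nS_n)^{1/n}=O(\sqrt n)$ is not admissible.

\begin{proposition}\label{prop:prefactor}
Let $n$ be sufficiently large, $\eta=\exp(-8n^2)$ and $k=\lfloor n/(5\log_2n)\rfloor$. The rEIM with $\B=[0,\infty]$ and $\Sigma=I$ satisfies
\begin{equation*}
\sigma_{n-1}\geq0.9,\qquad\max_{m<n}L_m\leq2,\qquad\varepsilon_n\leq2/k.
\end{equation*}
Consequently, \eqref{LLentropy} fails for some $f\in\D$ unless $A_n\geq k/20$.
\end{proposition}
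\begin{proof}
First we bound $\sigma_m$ from below for $m<n$. Put $R={\rm e}^n$ and $\theta=(R-1)/(R+1)$, so that $\theta^{n^2}\geq0.9$ for large $n$. Divide $I$ into $2n$ intervals of the form $[xR^{-2},xR^2]$. Fix one whose interior contains none of the $2m$ numbers $x_i$, $b_i$ with $i\leq m$, and let $b=tx$ with $t\in\{R,1/R\}$. Each of these $2m$ numbers is either at least $R\max\{x,b\}$ or at most $\min\{x,b\}/R$, and the alternative does not depend on $t$. Accordingly, $|x-x_i|/(b+x_i)$ is at least $\theta$ or $\theta/t$, and $|b-b_i|/(x+b_i)$ is at least $\theta$ or $\theta t$. Since $g(x,b)\geq t/(1+t)$, formula \eqref{skeleton} gives
\begin{equation*}
\sigma_m\geq\theta^{2m}\frac{t^p}{1+t}
\end{equation*}
with an integer $p$ that is the same for both values of $t$. Taking $t=R$ if $p\geq1$ and $t=1/R$ otherwise yields $\sigma_m\geq\theta^{2m+1}$. Thus $\sigma_{n-1}\geq0.9$ and $\sigma_0\cdots\sigma_{m-1}\geq\theta^{m^2}\geq0.9$.

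Next we bound $L_m$ for $1\leq m<n$. As $g(x,b)$ is nondecreasing in $b$, we can reorder $g_1,\ldots,g_m$ as $\tilde g_1\leq\cdots\leq\tilde g_m$. With $\tilde g_0=0$, the differences $\phi_j=\tilde g_j-\tilde g_{j-1}$ form a nonnegative basis of $V_m$ with $\sum_j\phi_j\leq1$. The matrix $\mathbb{H}=(\phi_j(x_i))_{1\leq i,j\leq m}$ has nonnegative rows with sums at most one, and column operations give
\begin{equation*}
|\det\mathbb{H}|=|\det(g_j(x_i))|=|\det(r_j(x_i))|=\prod_{j=1}^m|r_j(x_j)|=\sigma_0\cdots\sigma_{m-1}\geq0.9.
\end{equation*}
By Hadamard's inequality, each row of $\mathbb{H}$, and each difference of two different rows, has Euclidean norm at least $0.9$. Each row therefore has an entry of at least $0.81$ and lies within $\ell^1$ distance $0.38$ of a coordinate vector. These coordinate vectors are distinct because $2\cdot0.38<0.9$. So $\|\mathbb{H}-\mathbb{P}\|_\infty\leq0.38$ for a permutation matrix $\mathbb{P}$, and $\|\mathbb{H}^{-1}\|_\infty\leq2$. Since $\Pi_mf=(\phi_1,\ldots,\phi_m)\mathbb{H}^{-1}(f(x_1),\ldots,f(x_m))^\top$, we get $L_m\leq2$.

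It remains to bound $\varepsilon_n$. For $f\in B_1(\D)$, the function $F(u)=f({\rm e}^{-u})$ on $[0,8n^2]$ has maximum norm, Lipschitz constant and total variation at most one, since this is true for $f\in\D$. Split $[0,8n^2]$ into $k$ intervals on which $F$ has variation at most $1/k$, and round their endpoints to the nearest multiples of $1/k$. On each new interval, $F$ oscillates by at most $2/k$, so it is within $2/k$ of a multiple of $1/k$ in $[-1,1]$. For large $n$, the number of step functions obtained in this way is at most $\big((8n^2k+1)(2k+1)\big)^k\leq n^{5k}\leq2^n$. Hence $\varepsilon_n\leq2/k$.

Finally, $\Gamma_n\leq9$, so \eqref{LLentropy} with $f=g_n$ implies $0.9\leq18A_n/k$.
\end{proof}

\begin{remark}
For $\Sigma=I$, one must either include the endpoints in $\B$ or accept approximate maximizers. Indeed, if $0<b_1<\infty$, then $x_1=\eta$, and by \eqref{skeleton} the next residual has modulus $(x-\eta)|b-b_1|/((x+b)(x+b_1))$. Its norm has no maximum over $0<b<\infty$. Proposition~\ref{prop:prefactor} does not depend on this choice. Its proof also applies when $b_m\in(0,\infty)$ is selected with $\|r_m\|\geq(1-n^{-2})\sigma_{m-1}$, because then $|\det\mathbb{H}|\geq(1-n^{-2})^n\theta^{n^2}\geq0.9$ for large $n$.
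\end{remark}

\section{Concluding Remarks}
On a fixed interval $[\eta,1]$, the rate \eqref{LLrate} follows from the product \eqref{product} and holds for any choice of distinct negative poles. Proposition~\ref{prop:prefactor} shows that the constants in \eqref{LLrate} cannot both be independent of $\eta$. Our bounds are explicit in $\eta$, but for small $\eta$ they are far weaker than the accuracy observed in \cite{LiLi}. Explaining that accuracy requires using the greedy choice of poles, which plays no role in Theorems~\ref{thm:rate} and~\ref{thm:noLebesgue}.

\end{document}
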